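# Exponential Simplex Paths on Cubes with Linear Average Path Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gärtner, Henk and Ziegler showed that on the Klee-Minty cube the decreasing paths from the highest to the lowest vertex are exponentially long on average. We determine how much of this survives for other linear programs on combinatorial $n$-cubes that have an exponentially long path.

If the objective function is not constant on any edge, then there are at least $n!$ such paths, and their average length is at least $(1-o(1))n$. For all large $n$ we construct programs that meet both bounds asymptotically, although Dantzig's rule takes $2^{\Omega(n)}$ steps on them from a suitable starting vertex. After a single pivot off the long path, every continuation ends within $2n$ steps.

This is impossible for cubes given by a triangular system of inequalities, such as the Klee-Minty cubes. There the average length is within a factor $O(n\log n)$ of the maximum.

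## 1 Introduction

A run of the simplex algorithm is a path in the graph of a polytope along which a linear function decreases. We assume throughout that the polytope is simple, of dimension $n\ge 2$ and with $m$ facets, and that the function is not constant on any edge. Directing the edges downwards yields an acyclic digraph in which every face has a unique source and a unique sink.

We call a decreasing path *full* if it leads from the highest to the lowest vertex. Its length is its number of edges. Four quantities will be compared:

- $N$, the number of full paths;
- $H$, their maximal length;
- $\Phi$, their average length, each path having weight $1/N$;
- $E$, the expected length of the full path chosen by RANDOM-EDGE, which leaves each vertex along a uniformly random decreasing edge.

On the undeformed cube one has $N=n!$ and $H=\Phi=E=n$. On the Klee-Minty cube [11] one has $H=2^n-1$. For this cube Gärtner, Henk & Ziegler [8] proved that $E$ lies between $\Omega(n^2/\log n)$ and $O(n^2)$, and Balogh & Pemantle [3] later obtained $E=\Theta(n^2)$. On the other hand, $\Phi>(1+1/\sqrt5)^{n-1}$ by [8, Theorem 11], and even $\Phi=\Omega(2^n)$ by a result of Bousquet-Mélou reported there. Thus long paths abound, and RANDOM-EDGE avoids them. Section 4 of [8] points out this imbalance and leaves open how far it extends beyond the Klee-Minty cubes.

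This suggests the **abundance problem**: if a linear program has one exponentially long decreasing path, must its paths be long on average? For the classical examples, which Amenta & Ziegler [1] identified as deformed products, the long path traverses smaller copies of the program many times, and the traversals can be varied independently. We show that in general the answer is negative, and that on cubes an exponential path need have no effect at all on the asymptotics of $N$ and $\Phi$.

The first step is to find out how small these two numbers can be.

**Theorem 1.** *Every linear program on a combinatorial $n$-cube satisfies*
$$N\ge n!\qquad\text{and}\qquad \Phi> n-\frac{n}{\ln n}.$$

The bound on $N$ is attained by the undeformed cube. For comparison, the general lower bound of Athanasiadis, De Loera & Zhang [2, Proposition 4.5] gives $(n-2)2^{n-1}+2$ for cubes.

Our main result is that both bounds remain asymptotically sharp in the presence of an exponential path.

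**Theorem 2.** *For every $n\ge2000$ there is a linear program on a combinatorial $n$-cube, with rational coefficients of polynomial encoding length, that has the following properties.*

(a) *The full paths satisfy*
$$n!\le N\le(1+2^{-n/5})\,n!\qquad\text{and}\qquad n\le\Phi\le n+2^{-n/5}.$$

(b) *There is a decreasing path $W$ of length greater than $2^{n/1000}$. Dantzig's largest coefficient rule, started at the first vertex of $W$, follows $W$ to its end.*

(c) *A decreasing path that leaves $W$ before the last vertex of $W$ never returns to $W$, and has at most $2n$ edges from that point on.*

In particular $H>2^{n/1000}$, since $W$ extends to a full path. We have not optimized the constants.

Extremal lengths of decreasing paths are studied in [4], and the distribution of the lengths by Juhnke & Poullot [10], who show that it need not be unimodal. We know of no earlier family with polynomially many facets and superpolynomial $H$ for which $\Phi$ has been bounded by a polynomial.

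Two parts of the picture in [8] do extend. Call a cube *triangular* if it is given by inequalities
$$f_i(x_1,\dots,x_{i-1})\le x_i\le g_i(x_1,\dots,x_{i-1})\qquad(1\le i\le n),$$
where $f_i,g_i$ are affine and $f_i<g_i$ wherever the preceding inequalities hold. The Klee-Minty cubes are of this kind.

**Theorem 3.** (a) *Every linear program satisfies $E\le\Phi\log_2n+m-n$.*

(b) *Every linear program on a triangular $n$-cube satisfies $\Phi\ge\lfloor H/(2n)\rfloor/\log_2n$.*

So RANDOM-EDGE is never much slower than the average path, and no triangular cube can serve for Theorem 2 when $n$ is large.

Our digraph arises from that of the undeformed cube by reversing the edges of a matching. This is a known source of abstract unique sink orientations [13] [15], but abstract orientations rarely come from linear programs [5]. Reading a matching off a decision tree is an idea of Forman [7]. Isolated long paths were used as traps for local search by Horn, Goldberg & Deb [9]. Counters and circuits have been built into linear programs by means of weights of very different magnitudes, for example by Fearnley & Savani [6]. In that setting one analyzes the path of one pivot rule. Here we have to control *all* decreasing paths, including those that enter the counter in states for which it was not designed.

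Section 2 describes the digraph, and Section 3 realizes it by a linear program. In Section 4 we count paths and prove Theorems 1 and 2. Theorem 3 is proved in Section 5.

## 2 Combinatorial Models

We write the vertices of the cube as vectors $y\in\{0,1\}^n$, and refer to the indices $1,\dots,n$ as *variables*.

**Definition 4.** A *scheme* consists of the following data.

- For each variable $v$ and value $\beta\in\{0,1\}$, at most one *pointer* from $(v,\beta)$ to a variable greater than $v$. At the vertex $y$ the pointers of the pairs $(v,y(v))$ are in force. The *trace* of $y$ consists of the variable $1$ and all variables reached from it along these pointers.
- For each variable $u$, a set $B_u$ of *blocking* pairs $(v,\beta)$. We say that $u$ is *open* at $y$ if $u$ is not on the trace, and no $v$ on the trace has $(v,y(v))\in B_u$.
- For some variables $u$, called *guarded*, a *guard* that prescribes the values of certain variables.

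A variable is *enabled* at $y$ if it is open and $y$ satisfies its guard, if it has one. The scheme is *admissible* if

(i) guards prescribe values only to unguarded variables;

(ii) a guarded and an unguarded variable are never open at the same vertex;

(iii) if some variable is open at $y$, then every guarded variable that can be reached from an unguarded one along the pointers in force lies on the trace.

In an admissible scheme, whether $u$ is enabled does not depend on $y(u)$. Hence we may define the *digraph of the scheme*: an edge in direction $u$ points to its end with $y(u)=1$ if $u$ is enabled on this edge, and to the other end otherwise. We speak of *up-steps* and *down-steps*, respectively.

Some pointers may be declared *double*. This does not affect the digraph, and is used only for Dantzig's rule.

**The variables.** Fix $d\ge2$ and $n\ge6d$. We think of an entry $1$ as a *token*. Our scheme has three parts, listed in the order of the variables.

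1. The *key* has $n-6d$ variables, split into sets $K_0,K_1$ whose sizes differ by at most one. The key *fits* at $y$ if $y=0$ on $K_0$ and $y=1$ on $K_1$.
2. The *counter* has $d$ *levels* $\{a_k,b_k\}$, $1\le k\le d$. The two variables of a level are *partners*.
3. The *ring* consists of a variable $s$, followed by the *slots*
$$S_0=\{\sigma\},\qquad S_k=\{a'_k,b'_k\}\quad(1\le k\le d),\qquad S_{d+1}=\{z_u: u\text{ in a level }k<d\}.$$

Counter and ring have $6d$ variables together. The $d$ levels and the ring are called *groups*.

The counter will produce the long path. A token that travels around the ring inspects the levels in turn, and stalls the counter unless each of them holds exactly one token. The key makes sure that few paths meet this mechanism at all.

**The pointers.** A key variable points to the next variable if it has the value required for the key to fit, and nowhere otherwise. The other pointers are as follows.

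| variable | value $0$ | value $1$ |
|---|---|---|
| $a_k,b_k$ with $k<d$ | $b_{k+1}$ | $a_{k+1}$ |
| $a_d,b_d$ | $s$ | $\sigma$ (double) |
| $s$ | $\sigma$ | $a'_1$ |
| slot variable | next variable, if any | none |

Put $t_0=1$. The *read* variable of level $k$ is $a_k$ if $t_{k-1}=1$, and $b_k$ otherwise. Its value is denoted by $t_k$, and its partner is called *spare*. If the key fits, the trace passes through the counter along the read variables.

Let $\kappa$ be the largest $k\ge1$ with $t_k=1$, if there is one. The *head* is the first variable of $S_0\cup\dots\cup S_{d+1}$ that holds a token, if there is one.

**The rules.** No variable is open unless the key fits. If it fits, the open variables are those given by the following rules. Each rule also names an *origin*.

| rule | condition | open | origin |
|---|---|---|---|
| 1 | $t_d=0$, $y(s)=1$, and $S_1,\dots,S_{d+1}$ are empty | $\sigma$ | $s$ |
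| 2 | $t_d=0$, $y(s)=0$, head in $S_i$ with $i\le d$ | all of $S_{i+1}$ | head |
| 3 | $t_d=1$, head in $S_{d+1}$ | $s$ | head |
| 4 | $t_d=1$, all slots are empty | spare variable of level $d$ | its partner |
| 5 | $t_d=0$, $y(s)=0$, the head is $z_u$, and $u$ is the spare variable of level $\kappa$ | $u$ | its partner |

These conditions exclude each other, and each of them is expressed by a blocking set:

- To require $t_k=\beta$, block the value $1-\beta$ on both variables of level $k$. The key and $s$ are treated in the same way. Note that $\kappa=k$ means $t_k=1$ and $t_{k+1}=\dots=t_d=0$.
- To require the head to lie in an interval $J$ of slot variables, block the value $1$ on the slot variables before $J$, and the value $0$ on the last variable of $J$.
- To require empty slots, block the value $1$ on them.

This works because the trace enters the slots at $a'_1$ under rule 1, at $\sigma$ under the other rules, and then runs until it meets a token. The variables listed as open are off the trace. Key variables are kept closed by blocking both values of the variable $1$.

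The guarded variables are those of $S_1,\dots,S_{d+1}$. Say that level $k$ *shows $a$* if $(y(a_k),y(b_k))=(1,0)$, and *shows $b$* if this pair is $(0,1)$.

- The guard of $a'_k$ is that level $k$ shows $a$. The guard of $b'_k$ is that it shows $b$.
- For $u$ in level $k$, the guard of $z_u$ is that the only token of level $k$ lies on the partner of $u$, level $k+1$ shows $b$, and all later levels show $a$.

Any two guards in the same slot *conflict*: there is a level that has to show $a$ for one and $b$ for the other. For $z_u,z_{u'}$ belonging to levels $k<k'$, this is level $k'+1$.

**Lemma 5.** *The scheme is admissible. At each vertex at most one variable is enabled, and its origin is another variable of the same group that holds a token. No variable is enabled at $(1,\dots,1)$ or at $(0,\dots,0)$.*

*Proof.* Guards refer only to the counter, which gives (i). Guarded variables are opened by rule 2 alone, and this rule opens no others, which gives (ii).

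Every pointer from an unguarded to a guarded variable leads to $a'_1$. If one of the rules applies, then $a'_1$ is on the trace, except under rule 2 with $i=0$. In that case $y(s)=0$ and $y(\sigma)=1$, so no pointer to $a'_1$ is in force. This proves (iii).

The remaining claims are read off the rules, using that guards in one slot conflict. □

**The long path.** If an empty variable is enabled, we can take the up-step there and then the down-step at its origin. The effect is to *move* a token from the origin to the enabled variable. A vertex is *regular* if each group holds exactly one token.

Start at the regular vertex where the key fits, all levels show $a$, and the token of the ring lies on $s$. Here $T:=\sum_{k=1}^d t_k2^{d-k}$ equals $2^d-1$. Let $W$ be the path obtained by making moves until $T=0$. For $d=2$ the moves are
$$a_2\to b_2,\qquad s\to\sigma\to a'_1\to b'_2\to z_{b_1},\qquad a_1\to b_1,\qquad z_{b_1}\to s,\qquad b_2\to a_2 .$$

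**Lemma 6.** *The path $W$ is well defined and has length $(d+5)(2^d-2)+2\ge2^{d+1}$.*

*Proof.* At a regular vertex, moving the token of level $\kappa$ changes $t_\kappa$ to $0$. It also exchanges the read and the spare variable in each later level, so $t_{\kappa+1},\dots,t_d$ change to $1$. Thus $T$ decreases by one.

Suppose that $T$ is odd and the token of the ring lies on $s$. Rule 4 decreases $T$. If now $T>0$, let $u$ be the spare variable of level $\kappa<d$. From $t_\kappa=1$ and $t_{\kappa+1}=\dots=t_d=0$ we see that the guard of $z_u$ is satisfied. So rules 1 and 2 take the token of the ring to $z_u$ in $d+2$ moves. Then rule 5 decreases $T$, and rule 3 returns the token to $s$.

This cycle of $d+5$ moves occurs $2^{d-1}-1$ times, and one last move by rule 4 follows. □

## 3 Realization by Linear Programs

We perturb the inequalities of the unit cube so that the reduced costs become sums over walks in a network. Their signs are then decided by shortest walks.

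Put $L=(n+2)^2$, $\Delta=2n+2$ and $\varepsilon=\Delta^{-4L}$. For a vertex $y$, let $k_v=0$ if $v$ is off the trace. Otherwise let $k_v=2^j$, where $j$ is the number of double pointers that the trace uses before it reaches $v$.

**Proposition 7.** *The digraph of an admissible scheme is that of a linear program*
$$\min\ cx:\qquad (A^0x)_v\le x_v\le1+(A^1x)_v\qquad(1\le v\le n),$$
*with rational coefficients of polynomial encoding length. At the vertex $y$ the lower inequality for $x_v$ is tight if $y(v)=0$, and the upper one if $y(v)=1$. In terms of the slacks $\lambda_v,\mu_v$ of the lower and upper inequalities,*
$$cx=\mathrm{const}+\sum_{y(v)=0}r_v\lambda_v-\sum_{y(v)=1}r_v\mu_v,\tag{1}$$
*where*
$$|r_v|\ge\tfrac12\varepsilon^L\qquad\text{and}\qquad|r_v-k_v\varepsilon^v|<2^{-n}\varepsilon^v.\tag{2}$$

*Proof.* Let $\rho=n+1$. Define thresholds $\rho_u=\rho$ for unguarded $u$, and $\rho_u=\rho+(n+1-u)(n+2)$ for guarded $u$. For guarded $w$ we then have $\rho_w-\rho>\rho$, and
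$$\rho_w-\rho>\rho_u\qquad\text{for all guarded }u>w.\tag{3}$$

With a vertex $y$ we associate a network on the nodes $0,1,\dots,n$. It has four kinds of arcs:

- *pointer arcs*: an arc $0\to1$ of length $1$, and an arc $v\to u$ of length $u-v$ for each pointer in force (two parallel arcs if the pointer is double);
- *blocking arcs* $v\to u$ of length $\rho_u-v$, whenever $(v,y(v))\in B_u$;
- *guard arcs* $v\to u$ of length $\rho_u-\rho$, whenever $y(v)$ violates the guard of $u$;
- *negative arcs* $0\to u$ of length $\rho_u+\frac12$, for all $u\ge 1$.

The arcs leaving $v\ge1$ depend only on $y(v)$. Let $A^\beta_{vu}$ be the sum of $\varepsilon^{\text{length}}$ over the arcs $v\to u$ that are present for $y(v)=\beta$. Let $c_u=-\varepsilon^{\rho_u+1/2}$ for $u>1$, and $c_1=\varepsilon-\varepsilon^{\rho_1+1/2}$. These are rational numbers of polynomial encoding length.

*The polytope.* All arcs have length at least $1$, and at most $\Delta$ arcs leave any node. So the row sums of $A^0$ and $A^1$ are at most $\Delta\varepsilon<1/3$. It follows that feasible points satisfy $\|x\|_\infty\le3/2$, and that on this box the lower bound for each $x_v$ is strictly smaller than the upper bound. Hence at each vertex exactly one inequality of each pair is tight.

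Conversely, let $A(y)$ be the matrix whose row $v$ is taken from $A^{y(v)}$. The point $(I-A(y))^{-1}y$ lies in the box and makes one inequality of each pair tight, so it is feasible. Thus the polytope is a combinatorial cube.

*The reduced costs.* Equation (1) holds with $r=c(I-A(y))^{-1}=\sum_{j\ge0}cA(y)^j$. In other words, $r_u$ is the sum of $\pm\varepsilon^{\ell}$ over all walks from $0$ to $u$, where $\ell$ is the length of the walk. The sign is negative if the walk starts with a negative arc, that is, exactly if $\ell$ is not an integer.

There are at most $\Delta^\ell$ walks of length $\ell$ from $0$. So if $t\le L$ is a multiple of $\frac12$, the walks longer than $t$ contribute at most
$$\sum_{j\ge1}(\Delta\varepsilon)^{t+j/2}\le2\Delta^{1/2-L}\varepsilon^t<2^{-n}\varepsilon^t$$
in absolute value. Let $\delta(u)$ be the distance from $0$ to $u$, and note that $\delta(u)\le\rho_u+\frac12\le L$. Taking $t=\delta(u)$, we obtain the first inequality in (2). We also see that $r_u<0$ if and only if $\delta(u)$ is not an integer.

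A walk from $0$ to $v$ that uses only pointer arcs has length $v$, and there are $k_v$ such walks. Every other walk has length at least $\rho>n$, by induction along the walk. Taking $t=v$ gives the second inequality in (2).

*The signs.* By (1), it remains to show that $\delta(u)$ fails to be an integer exactly if $u$ is enabled. First we claim:
$$\text{if $u$ is not enabled, then }\delta(u)\le\rho_u.\tag{4}$$
This is clear if $u$ is on the trace or is blocked from the trace. Otherwise $u$ is open and some $v$ violates its guard. By (i) and (ii), $v$ is unguarded and not open. So $\delta(v)\le\rho$, and the guard arc gives (4).

Now let $u$ be off the trace, and fix a shortest walk to $u$. Let $w$ be the end of its last arc that is not a pointer arc. Next we claim:
$$\text{if $w\neq u$ and some variable is open, then }\delta(u)>\rho_u.\tag{5}$$
Indeed, $\delta(u)>\delta(w)\ge\rho$, which settles the case of unguarded $u$. If $u$ is guarded, then so is $w$, by (iii). Thus $\delta(w)\ge\rho_w-\rho>\rho_u$ by (3).

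Suppose that $u$ is enabled. If $w\ne u$, then (5) applies. If $w=u$, then the last arc is a negative arc, or a blocking arc from a variable $v$ off the trace, for which $\delta(v)>v$. In all cases $\delta(u)>\rho_u$, and so $\delta(u)=\rho_u+\frac12$.

Finally suppose that $u$ is not enabled, but $\delta(u)$ is not an integer. Then $u$ is off the trace, and the shortest walk starts with a negative arc. The end of this arc is enabled, by (4). Hence (4) and (5) force $w=u$. The last arc is therefore a negative arc, or a blocking or guard arc from a node $v$ with $\delta(v)>\rho$. Each possibility gives $\delta(u)>\rho_u$, contrary to (4). □

We apply this to the scheme of Section 2. By Lemma 5, the highest vertex is $(1,\dots,1)$ and the lowest is $(0,\dots,0)$. Dantzig's rule increases the slack with the most negative coefficient in (1), so its choice depends on how the inequalities are scaled.

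**Lemma 8.** *The inequalities can be multiplied by positive rationals of polynomial encoding length so that Dantzig's rule follows $W$.*

*Proof.* Define weights $\omega_v=1$ on the key, $\omega_v=2d+2k$ on level $k$, $\omega_v=2d+1$ on $S_{d+1}$, and $\omega_v=4d+2$ on the rest of the ring. Multiply each lower inequality by $\varepsilon^{L+1}$, and the upper inequality for $x_v$ by $\varepsilon^v/\omega_v$.

By (2), the coefficient of an up-step now has absolute value at least $1/(2\varepsilon)$. For a down-step at $v$, the absolute value differs from the integer $k_v\omega_v$ by less than $1/2$. So the rule takes an up-step whenever there is one.

After an up-step of $W$ no up-step is available, and we have to check that the origin is the token with the largest $k_v\omega_v$. The tokens on the trace are key tokens, counter tokens on levels $k\le\kappa$, and at most one token of the ring.

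- Under rules 1 and 2 the origin has the value $4d+2$, and the others have at most $4d$.
- The same holds under rule 3, since the trace uses a double pointer.
- Under rules 4 and 5 the origin has the value $2d+2\kappa$, the largest in the counter. The token of the ring has the value $0$ or $2d+1$. □

## 4 The Number and the Average Length of Decreasing Paths

**Lower bounds.** Let $p(\pi)$ be the probability that RANDOM-EDGE chooses the full path $\pi$. It is the product of the reciprocal outdegrees along $\pi$, so $p(\pi)\ge n^{-|\pi|}$. By convexity, $1\ge\sum_\pi n^{-|\pi|}\ge Nn^{-\Phi}$. Thus every linear program satisfies
$$\log N\le\Phi\log n.\tag{6}$$

*Proof of Theorem 1.* By (6) and $n!>(n/e)^n$, it suffices to prove $N\ge n!$. We use induction, dimensions $0$ and $1$ being trivial.

Choose opposite facets $F,F'$ such that the highest vertex lies in $F$ and the lowest in $F'$. Call the edges between them *crossings*. Every vertex of $F$ can be reached from the highest vertex without a crossing. The source of $F'$ is not the highest vertex, so its crossing is incoming. Hence every vertex of $F'$ can be reached with exactly one crossing. Symmetrically, the lowest vertex can be reached from every vertex of $F'$ without a crossing, and from every vertex of $F$ with exactly one.

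Consider a crossing $e\colon x\to x'$. Let $I$ be the face spanned by the incoming edges at $x$, and $O$ the face spanned by the outgoing edges at $x'$. Denote their dimensions by $i(e)$ and $o(e)$. Neither face contains a crossing.

Fix one path from the highest vertex to the source of $I$, and one from the sink of $O$ to the lowest vertex, with the numbers of crossings just described. Join them by a full path of $I$, the edge $e$, and a full path of $O$. By induction, this yields at least $i(e)!\,o(e)!$ full paths.

If $x\in F$, then $e$ is the only crossing on these paths. If $x\in F'$, then they have three crossings, and $e$ is the middle one. So different crossings yield different paths, and
$$N\ge\sum_e i(e)!\,o(e)!.$$

In a cube orientation with a unique sink in every face, each set of directions is the set of outgoing directions of exactly one vertex [16]. Hence each of $i(e)$ and $o(e)$ takes the value $k$ for exactly $\binom{n-1}{k}$ crossings. The rearrangement inequality now gives
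$$N\ge\sum_{k=0}^{n-1}\binom{n-1}{k}k!\,(n-1-k)!=n!.\qquad\square$$

**Paths as plays.** We return to the digraph of Section 2. An arbitrary decreasing path need not follow an up-step by the down-step at its origin. However, it cannot have two unfinished moves at the same time.

**Lemma 9.** *After an up-step at $u$ with origin $w$, a decreasing path makes no further up-step before it has made a down-step at $u$ or at $w$.*

*Proof.* Let $y$ be the vertex after the up-step. Let $y'$ arise from $y$ by down-steps at variables other than $u$ and $w$. We show that no empty variable is enabled at $y'$, distinguishing the rule that enabled $u$.

*Rule 1.* At $y'$ both $s$ and $\sigma$ hold tokens. Only rule 1 can apply, and it enables $\sigma$.

*Rule 2.* At $y'$ the variable $s$ is still empty and $w$ is still the head. Only rule 2 can apply, with the same slot. Any guard of this slot other than that of $u$ requires a token on a counter variable that was empty at $y$, so it fails.

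*Rule 3.* At $y'$ both $s$ and $S_{d+1}$ hold tokens. Only rule 3 can apply, and it enables $s$.

*Rule 4.* At $y'$ level $d$ holds two tokens, so $t_d=1$, and all slots are empty. Only rule 4 can apply, and it enables a variable of level $d$.

*Rule 5.* Let $k$ be the level of $u$. At $y'$ it holds two tokens, so $t_k=1$. The later levels therefore have the same read variables as at $y$, and these are still empty. Hence $\kappa=k$ and $t_d=0$. Moreover, $s$ and $S_0,\dots,S_d$ are empty. Only rule 5 can apply, and it enables a variable of level $k$. □

Consider a decreasing path that ends at the lowest vertex. Label each up-step $\mathsf U$, and match it with the first later down-step at its variable $u$ or its origin $w$. Label that down-step $\mathsf C$ (the move is *completed*) if it is at $w$, and $\mathsf A$ (the move is *aborted*) if it is at $u$. By Lemma 9, these pairs occupy disjoint time intervals. All other down-steps are *deletions*, labelled $\mathsf D$.

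Since a path cannot return along the edge it has just used, each aborted move encloses a deletion. There are at most $6d$ deletions outside the key. A deletion in the key, once the key has fitted, prevents all further up-steps. Therefore
$$\text{a path has at most $6d+1$ aborted moves.}\tag{7}$$

Now ignore the aborted moves, and let each completed move carry its token from $w$ to $u$ at the time of its up-step. The path becomes a *play*: a sequence of 0/1-vectors, called *positions*, in which each step deletes a token or moves a token according to rules 1–5. The moves are legal because, just before an up-step, the position agrees with the vertex of the path. During a play, the number of tokens in a group never increases.

**Bounding the number of moves.** A *tour* is a sequence of $d+2$ moves that take one token into $s,S_0,S_1,\dots,S_d$, in this order. Other steps may occur in between.

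**Lemma 10.** *A play that contains no tour has at most $19d$ moves, whatever its initial position.*

*Proof.* We treat the ring, the levels $k<d$, and level $d$ in turn.

Consider first the time before any token moves into $s$. There is at most one move out of $s$. A move out of $S_i$, $i\le d$, requires $s$ and the earlier slots to be empty. They then stay empty, and no further token enters $S_i$. So there are at most $|S_i|$ moves out of $S_i$. This period has at most $2d+2$ moves in the ring, and at most two of them enter $S_{d+1}$.

At the first move into $s$, the slots $S_0,\dots,S_d$ are empty. Until rule 1 is used again, all moves in the ring go from $S_{d+1}$ to $s$, so there are at most $2d-2$ of them. If rule 1 is then used, the moving token has entered $s$ during the play, and it is the only token of the ring. As it does not complete a tour, it makes at most $d$ more moves, into $S_0,\dots,S_{d-1}$. Altogether the ring has at most $5d$ moves, and at most two of them enter $S_{d+1}$.

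The moves in a level alternate in direction. Three successive moves in a level $k<d$ thus require the heads $z_u,z_{u'},z_u$, where $u,u'$ are the two variables of the level. But as long as no token enters $S_{d+1}$, the first occupied variable of this slot can only advance. The moves into $S_{d+1}$ cut the play into at most three periods, and each has at most two moves in level $k$. This gives at most $6(d-1)$ moves in the levels $k<d$.

Two successive moves in level $d$ have different origins, and the origin is always the read variable. So $t_{d-1}$ changes between them, which takes a move or a deletion in an earlier level. Hence level $d$ has at most $1+6(d-1)+2(d-1)\le8d$ moves. □

A position is *crowded* if some group holds more than one token, and *broken* if some group is empty. If it is neither, it is regular.

**Lemma 11.** *In any play, at most $19d$ moves are made in crowded positions, and at most $19d$ in broken positions.*

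*Proof.* The crowded positions form an initial segment of the play, and the broken ones form a final segment. During a tour, the ring holds exactly one token when $S_0$ is entered, and level $k$ holds exactly one when $S_k$ is entered. So a tour does not end in a crowded position, and it does not begin in a broken one. Thus Lemma 10 applies to both segments. □

**Proposition 12.** *Let $d\ge2$ and $n\ge6d$. Every full path has length at most $n+2^{7d}$. The number $N'$ of full paths that contain an up-step satisfies*
$$N'\le25n^2\,2^{335d}\,(2/3)^n\,n!.$$

*Proof.* Name the $n$ tokens of the highest vertex after their initial variables. A full path is determined by its word in the letters $\mathsf U,\mathsf C,\mathsf A,\mathsf D$ and the order in which the tokens are deleted. Indeed, $\mathsf U$ changes the unique enabled variable, $\mathsf C$ and $\mathsf A$ refer to the latest $\mathsf U$, and $\mathsf D$ removes the next token in the order from wherever it then lies.

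If the path has an up-step, then the key fits at some time. So all tokens of $K_0$ are deleted before all tokens of $K_1$. With $q=n-6d$, the number of such orders is
$$n!\Big/\binom{q}{\lfloor q/2\rfloor}\le(n+1)\,2^{6d-n}\,n!.\tag{8}$$

To count words, consider the completed moves made in regular positions. Between the up-steps of the first and the last of them there is no deletion: one in a group would destroy regularity, and one in the key would prevent further up-steps. Consequently there is no aborted move in this interval either. So all of these moves but the last form one block $(\mathsf{UC})^j$ of the word. We put $j=0$ if there are no such moves. Since the key is constant along the block and no vertex is repeated, $j<2^{6d}$.

By Lemma 11 and (7), outside the block there are at most $(38d+1)+(6d+1)\le45d$ up-steps. Hence the length of the path is at most $n+90d+2^{6d+1}\le n+2^{7d}$.

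Removing the block leaves a word with $n$ letters $\mathsf D$ and at most $90d$ other letters. The number of such words is
$$\sum_{i\le90d}\binom{n+i}{i}3^i\le12^{90d}\sum_{i\ge0}\binom{n+i}{i}4^{-i}=12^{90d}\,(4/3)^{n+1}.\tag{9}$$
There are at most $n+90d+1\le17n$ places for the block, and at most $2^{6d}$ values of $j$. We multiply these two numbers by (8) and (9). The claim follows from $12^{90}<2^{323}$ and $\frac43\cdot17n(n+1)\le25n^2$, which holds since $n\ge12$. □

**Proof of Theorem 2.** Let $d=\lfloor n/1000\rfloor\ge2$. Take the linear program of Proposition 7 for the scheme of Section 2, scaled as in Lemma 8. Part (b) follows from Lemmas 6 and 8.

For (a), observe that every full path has length at least $n$. Those without an up-step have length exactly $n$, and there are at most $n!$ of them. Also $N\ge n!$ by Theorem 1. So Proposition 12 shows that both $N/n!-1$ and $\Phi-n$ lie between $0$ and
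$$2^{7d}\,\frac{N'}{n!}\le25n^2\,2^{0.342n}\,(2/3)^n\le25n^2\,2^{-0.24n}\le2^{-n/5},$$
where the last inequality uses $n\ge2000$.

For (c), we may assume that the path follows $W$ from its first vertex until it leaves $W$, and that it ends at the lowest vertex. Before a move of $W$, the only available up-step is that of $W$. In the middle of a move there is no up-step, and the step just made cannot be undone. So the step that leaves $W$ is a deletion.

This deletion either removes a token from $K_1$ or empties a group. Both defects are permanent, so the path never returns to $W$. In the first case there are no further up-steps. In the second case there are at most $19d+(6d+1)$, by Lemma 11 and (7). Counting also the deletions and the end of a possibly unfinished move, at most $n+50d+3\le2n$ steps are taken after leaving $W$. ∎

## 5 Related Models

We conclude with the two situations in which the comparison of [8] carries over. Together they prove Theorem 3.

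**Random pivots.** Consider an arbitrary linear program. The number of vertices of outdegree one is the entry $h_1=m-n$ of the $h$-vector [17, Section 8.3]. Hence $1/p(\pi)\ge2^{|\pi|-(m-n)}$ for every full path $\pi$. By convexity,
$$N=\sum_\pi p(\pi)\cdot\frac1{p(\pi)}\ge2^{E-(m-n)}.$$
Together with (6), this proves Theorem 3(a). The identity on the left is the basis of Knuth's estimator [12], which Rote [14] has applied to the Klee-Minty cubes.

**Triangular cubes.** Label the vertices by 0/1-vectors $y$ according to which inequality of each pair is tight. Once $y(i+1),\dots,y(n)$ are fixed, we can eliminate $x_{i+1},\dots,x_n$ from the objective function. Along an edge in direction $i$, the coordinates $x_1,\dots,x_{i-1}$ are constant. So the orientation of this edge depends only on $y(i+1),\dots,y(n)$.

Take a full path of length $H$, and a direction $i$ that it uses at least $H/n$ times. If we omit all steps in directions smaller than $i$, we still have a decreasing path from the highest vertex. Group its steps in direction $i$ into consecutive pairs. Any set of these pairs can be omitted as well, and the result is again a decreasing path.

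Between the two steps of a pair lies a step in a larger direction. So two different choices lead to paths that branch apart at the first pair on which they differ. Extending all these paths to the lowest vertex gives
$$N\ge2^{\lfloor H/(2n)\rfloor},$$
and Theorem 3(b) follows from (6). □

Thus on a triangular cube an exponential path forces doubly exponentially many full paths, while on a general cube it is compatible with $(1+o(1))\,n!$ of them. We do not know how large $H$ can be on a cube with polynomial $\Phi$. In particular, it remains open whether a decreasing path through all $2^n$ vertices forces the average length to be exponential.
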